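# AN EXACT PENALTY THRESHOLD FOR FULL JACOBIAN DECOMPOSITION OF STRONGLY CONVEX PROGRAMS, AND ITS FAILURE FOR VARIATIONAL INEQUALITIES WITH FIVE BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the augmented Lagrangian-based method with full Jacobian decomposition for solvable separable variational inequalities with $m$ continuous, strongly monotone blocks. For each problem, let $\beta_*$ be the largest $\beta$ for which the mapping stays monotone after $\beta$ times an explicit, generally indefinite, matrix is subtracted. If $\beta_*$ is finite, the method has two-cycles at penalties arbitrarily close to $\beta_*$, once the right-hand side is changed and skew-affine terms are added to the blocks. For convex programs, linear cost terms can replace the skew-affine terms. Conversely, every penalty below $\beta_*$ gives convergence for convex programs with any number of blocks, and for variational inequalities with at most four blocks. The number four is sharp: for each $m\ge5$ we construct a polynomial problem with a periodic orbit below $\beta_*$. Penalties up to $\frac34\beta_*$ give convergence for every $m$.

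*2020 Mathematics Subject Classification.* 49M27, 65K15, 90C25.

*Key words and phrases.* Variational inequality, Jacobian decomposition, augmented Lagrangian, penalty threshold, periodic orbit.

## 1. Introduction

This paper concerns the separable variational inequality of finding $v^*\in\mathcal V=Y\times\mathbb R^l$ with

$$G(v^*)^T(v-v^*)\ge0,\qquad\forall v\in\mathcal V,\tag{1}$$

where

$$v=\begin{pmatrix}y\\ \lambda\end{pmatrix},\qquad G(v)=\begin{pmatrix}g(y)-B^T\lambda\\ By-b\end{pmatrix}.\tag{2}$$

Here $m\ge2$, $y=(y_1,\dots,y_m)\in Y=\prod_iY_i$, $g(y)=(g_1(y_1),\dots,g_m(y_m))$ and $By=\sum_iB_iy_i$. Throughout, each $Y_i\subseteq\mathbb R^{n_i}$ is nonempty, closed and convex, each $g_i:Y_i\to\mathbb R^{n_i}$ is continuous and strongly monotone with some modulus $\mu_i>0$, and a solution exists.

Such problems describe traffic and economic equilibria [2, 12]. When $g_i=\nabla\phi_i$, (1)–(2) is the optimality system of the convex program

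$$\min\Big\{\sum_{i=1}^m\phi_i(y_i)\ \Big|\ By=b,\ y\in Y\Big\}.\tag{3}$$

Given a penalty $\beta>0$, the augmented Lagrangian-based method with full Jacobian decomposition computes in parallel the points $y_i^{k+1}\in Y_i$ satisfying

$$(y_i'-y_i^{k+1})^T\Big\{g_i(y_i^{k+1})-B_i^T\Big[\lambda^k-\beta\Big(\sum_{j\ne i}B_jy_j^k+B_iy_i^{k+1}-b\Big)\Big]\Big\}\ge0,\quad\forall y_i'\in Y_i,\tag{4}$$

and then sets

$$\lambda^{k+1}=\lambda^k-\beta(By^{k+1}-b).\tag{5}$$

He, Hou and Yuan [6] showed that this scheme can diverge without strong convexity. Deng et al. [3] proved convergence for nearly orthogonal $B_i$ of full column rank. Wang, Desai and He [14] proved convergence for strongly convex functions and small penalties, as Han and Yuan [5] had done for the Gauss–Seidel scheme. For (1)–(2), Yan [15, Theorem 3.3] stated convergence whenever

$$0<\beta\le\min_i\frac{2\mu_i}{(m-1)\|B_i\|^2}.\tag{6}$$

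That statement is incorrect, because the first inequality in [15, (16)] omits a factor $m$. Indeed, take $Y_i=\mathbb R$, $g_i(y_i)=\mu y_i$, $B_i=1$, $b=0$ and $\beta=2\mu/(3m-4)$. Then (6) holds strictly, and $y_i^k=(-1)^k$, $\lambda^k=-\frac12\beta m(-1)^k$ satisfies (4)–(5).

Oscillations of this kind underlie the known step size constant $4/3$ of proximal augmented Lagrangian and primal-dual methods [1, 7, 10]. The closest earlier result known to us is due to Ma, Cai, Jiang and Han [11]. Put

$$D=\operatorname{diag}(B_1^TB_1,\dots,B_m^TB_m),\qquad Q=\tfrac32B^TB-2D,\qquad q(d)=d^TQd.\tag{7}$$

For (3), the scheme (4)–(5) is their preconditioned primal-dual method, with preconditioners $\beta D$ and $\beta^{-1}I$ and dual variable $\lambda^k-\beta(By^k-b)$. Their Theorem 3.1 gives convergence if a single matrix $\Sigma\succeq0$ satisfies

$$\Sigma\succ\beta Q\quad\text{and}\quad(y-y')^T(g(y)-g(y'))\ge(y-y')^T\Sigma(y-y'),\quad\forall y,y'\in Y.\tag{8}$$

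They also show by examples that the constants in (8) cannot be improved.

The motivation of [15] was that uniform moduli of strong monotonicity are often very small. Condition (8) is still such a uniform bound, and its sharpness in the worst case says little about a given nonlinear mapping. We ask how far the penalty range can be enlarged for each individual triple $(g,Y,B)$. The answer is governed by

$$\beta_*=\inf\Big\{\frac{(y-y')^T(g(y)-g(y'))}{q(y-y')}\ \Big|\ y,y'\in Y,\ q(y-y')>0\Big\},\qquad\inf\emptyset=+\infty.\tag{9}$$

Under the standing assumptions, we prove the following.

1. **No problem admits a range beyond $\beta_*$ that is robust to changes of the data.** Every interval $[\beta_*,\beta]$ with $\beta>\beta_*$ contains a penalty at which the method has a two-cycle, after $b$ is changed and skew-affine terms are added to the $g_i$. For (3), only $b$ and the linear costs need to change. If $Y$ is bounded, every penalty above $\beta_*$ has this property (Theorem 4.2).
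2. **The range $\beta<\beta_*$ is valid** for convex programs and affine mappings with any $m$, and for all mappings when $m\le4$ (Theorem 3.4). It contains the range given by (8), and can exceed it by an arbitrarily large factor (Example 3.5).
3. **For every $m\ge5$ it fails for some variational inequality** (Theorem 4.4). However, $\beta\le\frac34\beta_*$ always suffices (Theorem 3.4).

For smooth $g$, the number $\beta_*$ is the infimum of the corresponding numbers for the linearizations of $g$. Results 2 and 3 thus answer, for this method, a question of the type posed by Kalman [8] for feedback systems. Combining monotonicity inequalities between several iterates is familiar from that theory [16]. The main step here is to test monotonicity at auxiliary points built from $y^{k-2}$ and $y^k$, which the method need not visit.

Section 2 fixes notation. Section 3 proves convergence, Section 4 constructs the periodic orbits, and Section 5 concludes.

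## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|d\|_D^2=d^TDd$, $\operatorname{ri}C$ for the relative interior of a convex set $C$, and $N_C$ for its normal cone. Set

$$T_i=g_i+N_{Y_i},\qquad T=g+N_Y,\qquad A=B^TB-D.$$

Then $T(y)=\prod_iT_i(y_i)$, and the graph of $T$ is closed. The diagonal blocks of $A$ vanish, and $Q=\frac32A-\frac12D$.

Two standard facts will be used.

- A variational inequality with a continuous, strongly monotone mapping on a nonempty closed convex set has exactly one solution [4, Theorem 2.3.3].
- If convex sets satisfy $\operatorname{ri}C\cap\operatorname{ri}C'\ne\emptyset$, then $N_{C\cap C'}=N_C+N_{C'}$ [13, Corollary 23.8.1].

Hence (4) determines $y^{k+1}$ uniquely, and (1)–(2) is solvable whenever $b\in B(\operatorname{ri}Y)$.

**Definition 2.1.**

a) The mapping $g_i$ is *strongly monotone with modulus* $\mu_i>0$ if
$$(y_i-y_i')^T(g_i(y_i)-g_i(y_i'))\ge\mu_i\|y_i-y_i'\|^2,\qquad\forall y_i,y_i'\in Y_i.$$

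b) The mapping $g$ is of *gradient type* if $g_i(y_i)=\nabla\phi_i(y_i)+S_iy_i$ for all $i$, where $\phi_i$ is continuously differentiable near $Y_i$ and $S_i^T=-S_i$.

c) A *perturbation* of (1)–(2) replaces each $g_i(y_i)$ by $g_i(y_i)+S_iy_i+c_i$, where $S_i^T=-S_i$ and $c_i\in\mathbb R^{n_i}$, and replaces $b$ by a point of $B(\operatorname{ri}Y)$. It is a *shift* if all $S_i=0$.

Gradients and affine mappings are of gradient type. Every perturbation is solvable and leaves the products in a) unchanged, so it preserves $\beta_*$.

For $\beta>0$, we have $\beta\le\beta_*$ exactly when $g-\beta Q$ is monotone on $Y$. For (3), this means that $\sum_i\phi_i-\frac\beta2q$ is convex on $Y$. Since $\|Bd\|^2\le m\|d\|_D^2$,

$$\beta_*\ge\min_i\frac{2\mu_i}{(3m-4)\|B_i\|^2}>0.\tag{10}$$

Finally, let $\mu=\min_i\mu_i$, let $\bar m$ be the least even integer with $\bar m\ge\max\{m,4\}$, and put

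$$\tau_m=\frac{3\bar m}{4(\bar m-1)}.\tag{11}$$

Thus $\tau_2=\tau_3=\tau_4=1$, $\tau_5=\tau_6=\frac9{10}$, and $\frac34<\tau_m\le1$ for all $m$.

## 3. Convergence analysis

With $r^k=By^k-b$ and $d^k=y^k-y^{k-1}$, the scheme (4)–(5) takes the following form.

**Augmented Lagrangian-based method with full Jacobian decomposition**

**S0.** Take $\beta>0$ and $(y^0,\lambda^0)\in\mathcal V$, and put $k=1$.

**S1.** Find $y^k\in Y$ such that
$$u^k:=B^T(\lambda^{k-1}-\beta r^{k-1})-\beta Dd^k\in T(y^k).\tag{12}$$

**S2.** Put $\lambda^k=\lambda^{k-1}-\beta r^k$, increase $k$ by one, and return to S1.

In this section $\beta<\beta_*$, and $\theta$ is a number with $\beta/\beta_*<\theta<1$. Dividing $g$ and the multipliers by $\beta$, we may assume in the lemmas and proofs that $\beta=1$. Then (9) and the monotonicity of $g$ and $N_Y$ give

$$q(y-y')\le\theta\,(y-y')^T(u-u'),\qquad\forall u\in T(y),\ u'\in T(y').\tag{13}$$

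Fix a solution $(y^*,\lambda^*)$, so that $By^*=b$ and $B^T\lambda^*\in T(y^*)$. Define

$$
\begin{aligned}
e_k&=(y^k-y^*)^T(u^k-B^T\lambda^*),&\qquad E_k&=(d^k)^T(u^k-u^{k-1}),\\
q_k&=q(d^k),& w^k&=d^k+d^{k-1},\\
V_k&=\|\lambda^k-\lambda^*\|^2+\|y^k-y^*\|_D^2-\tfrac12\|r^k\|^2,& W_k&=\|r^k\|^2+(d^k)^TAd^k.
\end{aligned}
$$

We have $e_k\ge\mu\|y^k-y^*\|^2$ for $k\ge1$. For $k\ge2$ we have $E_k\ge0$ and $q_k\le\theta E_k$.

The aim is to prove that $\sum_kE_k<\infty$. We start with two identities, the first of which is a form of the usual computation behind the constant $4/3$ [7, 10].

**Lemma 3.1.** *The iterates satisfy*

$$V_{k-1}-V_k=2e_k-\tfrac12q_k+\tfrac14\|r^k+r^{k-1}\|^2,\qquad k\ge1,\tag{14}$$

$$W_{k-1}-W_k=2E_k-2q_k+(w^k)^TAw^k,\qquad k\ge2,\tag{15}$$

*and*

$$V_k\ge\|\lambda^k-\lambda^*\|^2-\tfrac13e_k,\qquad W_k\ge\tfrac23q_k,\qquad k\ge1.\tag{16}$$

*Proof.* Since $\lambda^{k-1}=\lambda^k+r^k$ and $Bd^k=r^k-r^{k-1}$, (12) gives

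$$u^k-B^T\lambda^*=B^T(\lambda^k-\lambda^*)+B^TBd^k-Dd^k.$$

Take the inner product with $2(y^k-y^*)$ and use $B(y^k-y^*)=r^k$:

$$
\begin{aligned}
2e_k={}&\big(\|\lambda^{k-1}-\lambda^*\|^2-\|\lambda^k-\lambda^*\|^2-\|r^k\|^2\big)+\big(\|r^k\|^2-\|r^{k-1}\|^2+\|Bd^k\|^2\big)\\
&+\big(\|y^{k-1}-y^*\|_D^2-\|y^k-y^*\|_D^2-\|d^k\|_D^2\big)\\
={}&V_{k-1}-V_k-\tfrac12\big(\|r^k\|^2+\|r^{k-1}\|^2\big)+\|Bd^k\|^2-\|d^k\|_D^2.
\end{aligned}
$$

Substituting $\frac12(\|r^k\|^2+\|r^{k-1}\|^2)=\frac14\|r^k+r^{k-1}\|^2+\frac14\|Bd^k\|^2$ yields (14).

Next, (12) gives $u^k-u^{k-1}=-B^Tr^{k-1}-Ad^{k-1}-Dd^k$. Hence

$$
\begin{aligned}
2E_k&=\|r^{k-1}\|^2-\|r^k\|^2+\|Bd^k\|^2-2\|d^k\|_D^2-2(d^k)^TAd^{k-1}\\
&=\|r^{k-1}\|^2-\|r^k\|^2+2q_k-2(d^k)^TAd^k-2(d^k)^TAd^{k-1}\\
&=W_{k-1}-W_k+2q_k-(w^k)^TAw^k,
\end{aligned}
$$

which is (15). Finally,

$$V_k+\tfrac13q(y^k-y^*)=\|\lambda^k-\lambda^*\|^2+\tfrac13\|y^k-y^*\|_D^2,\qquad W_k-\tfrac23q_k=\|r^k\|^2+\tfrac13\|d^k\|_D^2.$$

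These imply (16), because $q(y^k-y^*)\le e_k$ by (13). $\square$

For mappings of gradient type, we compare $y^{k-1}$ with the midpoint of its two neighbors.

**Lemma 3.2.** *If $g$ is of gradient type, then $\sum_{k\ge2}E_k<\infty$.*

*Proof.* Write $g(y)=\nabla\phi(y)+Sy$ with $S^T=-S$. Since $g$ is monotone, $\phi$ is convex on $Y$. For $k\ge1$, consider the convex function

$$\Delta_k(z)=\phi(z)-\phi(y^k)-(z-y^k)^T(u^k-Sy^k),\qquad z\in Y.$$

We have $u^k-Sy^k-\nabla\phi(y^k)\in N_Y(y^k)$. Together with the skew symmetry of $S$ and (13), this gives

$$\Delta_k(z)\ge\int_0^1(z-y^k)^T\big[g(y^k+t(z-y^k))-g(y^k)\big]dt\ge\max\Big\{0,\frac{q(z-y^k)}{2\theta}\Big\}.\tag{17}$$

Put $P_k=\Delta_k(y^{k-1})$ and $F_k=\Delta_{k-1}(y^k)$. Both are nonnegative, and $P_k+F_k=E_k$.

Let $k\ge2$. The midpoint $z=\frac12(y^{k-2}+y^k)$ satisfies $z-y^{k-1}=\frac12(d^k-d^{k-1})$. By convexity and (17),

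$$P_{k-1}+F_k\ge2\Delta_{k-1}(z)\ge\frac{q(d^k-d^{k-1})}{4\theta}.$$

Since $A=\frac12Q+\frac14B^TB$, the parallelogram identity for $q$ now gives

$$(w^k)^TAw^k\ge\tfrac12q(w^k)=q_k+q_{k-1}-\tfrac12q(d^k-d^{k-1})\ge q_k+q_{k-1}-2\theta(P_{k-1}+F_k).$$

Set $\Psi_k=W_k-q_k+2P_k$. Inserting the last inequality into (15), we obtain

$$\Psi_{k-1}-\Psi_k\ge2E_k+2P_{k-1}-2P_k-2\theta(P_{k-1}+F_k)=2(1-\theta)(P_{k-1}+F_k).$$

By (17), $q_k\le2\theta P_k$, so (16) gives $\Psi_k\ge2P_k-\frac13q_k\ge0$. Therefore $\sum P_k$ and $\sum F_k$ are finite, and so is $\sum E_k$. $\square$

Without a potential, we replace the midpoint by a point that takes some blocks from $y^{k-2}$ and the others from $y^k$. This is where the number of blocks enters.

**Lemma 3.3.** *If $\theta<\tau_m$, then $\sum_{k\ge2}E_k<\infty$.*

*Proof.* Write $\tau=\tau_m$. Choose a vector uniformly from those in $\{-1,1\}^{\bar m}$ whose entries sum to zero, and let $\xi_1,\dots,\xi_m$ be its first $m$ entries. By symmetry,

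$$\mathbb E\,\xi_i=0,\qquad\mathbb E\,\xi_i\xi_j=-\frac1{\bar m-1}=1-\frac43\tau\quad(i\ne j).$$

Write $\xi\circ w=(\xi_1w_1,\dots,\xi_mw_m)$. Since $Q=\frac32A-\frac12D$ and the diagonal blocks of $A$ vanish,

$$\mathbb E\,q(\xi\circ w)=q(w)-2\tau\,w^TAw.\tag{18}$$

Fix $k\ge3$. Let $(z_i,\tilde u_i)$ equal $(y_i^k,u_i^k)$ if $\xi_i=1$, and $(y_i^{k-2},u_i^{k-2})$ if $\xi_i=-1$. Separability gives $\tilde u\in T(z)$, and

$$\mathbb E\,(z-y^{k-1})^T(\tilde u-u^{k-1})=\tfrac12(E_k+E_{k-1}).$$

Moreover, $z-y^{k-1}=\frac12(d^k-d^{k-1})+\frac12\,\xi\circ w^k$. By (18) and the parallelogram identity,

$$\mathbb E\,q(z-y^{k-1})=\tfrac14q(d^k-d^{k-1})+\tfrac14\mathbb E\,q(\xi\circ w^k)=\tfrac12\big(q_k+q_{k-1}-\tau(w^k)^TAw^k\big).$$

Averaging (13) for the pair $z,y^{k-1}$ therefore yields

$$\tau(w^k)^TAw^k\ge q_k+q_{k-1}-\theta(E_k+E_{k-1}).\tag{19}$$

Set $\Phi_k=\tau W_k-q_k+\theta E_k$. From (15) and (19),

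$$\Phi_{k-1}-\Phi_k\ge2(\tau-\theta)E_k+2(1-\tau)q_k,\qquad k\ge3.\tag{20}$$

By (16) and $q_k\le\theta E_k$, we have $\Phi_k\ge\theta E_k-(1-\frac23\tau)q_k\ge0$.

The terms $q_k$ may be negative, but their partial sums are bounded below. Indeed, (14) gives $q_k\ge4e_k+2(V_k-V_{k-1})$, so by (16),

$$\sum_{k=3}^Kq_k\ge4e_K+2V_K-2V_2\ge-2V_2.$$

Summing (20) and using $\tau\le1$, we conclude that

$$2(\tau-\theta)\sum_{k=3}^KE_k\le\Phi_2+4(1-\tau)V_2$$

for every $K\ge3$. $\square$

These lemmas give the convergence theorem.

**Theorem 3.4.** *Let each $g_i$ be continuous and strongly monotone, and let (1)–(2) be solvable. Suppose that either*

*(a) $g$ is of gradient type and $0<\beta<\beta_*$, or*

*(b) $0<\beta<\tau_m\beta_*$.*

*Then the sequence generated by (4)–(5) converges to a solution from every starting point. In particular, $\beta<\beta_*$ suffices when $m\le4$, and $\beta\le\frac34\beta_*$ suffices for every $m$.*

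*Proof.* In case (b), choose $\theta<\tau_m$. Lemma 3.2 or Lemma 3.3 gives $\sum E_k<\infty$. By (14) and $q_k\le E_k$,

$$V_k+2e_k\le V_{k-1}+\tfrac12E_k,\qquad k\ge2.\tag{21}$$

Summing and using (16), we get

$$\|\lambda^K-\lambda^*\|^2+\frac53\sum_{k=2}^Ke_k\le V_1+\frac12\sum_{k\ge2}E_k.$$

Thus $\{\lambda^k\}$ is bounded and $e_k\to0$. It follows that $y^k\to y^*$, $d^k\to0$ and $r^k\to0$.

Let $\lambda^{k_j}\to\bar\lambda$. By (12), $u^{k_j+1}\to B^T\bar\lambda$. The graph of $T$ is closed, so $(y^*,\bar\lambda)$ is a solution, and we may define $V_k$ with $\lambda^*=\bar\lambda$. Then $V_k-\|\lambda^k-\bar\lambda\|^2\to0$, and in particular $V_{k_j}\to0$. By (21),

$$V_K\le V_{k_j}+\frac12\sum_{k>k_j}E_k,\qquad K\ge k_j\ge1.$$

Hence $\limsup_KV_K\le0$, which proves that $\lambda^k\to\bar\lambda$. $\square$

**Remark 1.** Part (a) also holds for closed, proper, strongly convex functions $\phi_i$ that are not differentiable. Take $\phi=\sum_i\phi_i$, $Y=\operatorname{dom}\phi$ and $T=\partial\phi$, and let $\beta_*$ be the supremum of the $\beta$ for which $\phi-\frac\beta2q$ is convex. The subgradient inequalities for $\phi$ and $\phi-q/(2\theta)$ give (13) and the final bound in (17). The rest of the proof is unchanged.

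**Example 3.5.** Let $m=2$, $\mu>0$, $y_i=(s_i,t_i)\in[1,2]\times[-\frac12,\frac12]$, and

$$\phi_i(y_i)=\frac{t_i^2}{s_i}+\frac\mu2\|y_i\|^2,\qquad By=(s_1,\ s_2,\ t_1+t_2).$$

For $d_i=(\alpha_i,\gamma_i)$ we have $q(d)\le\sum_i(\gamma_i^2-\frac12\alpha_i^2)$. On the given rectangle, the Hessian form of $t^2/s$ is

$$\frac2s\Big(\gamma-\frac ts\alpha\Big)^2\ge\frac12\gamma^2-\frac14\alpha^2.$$

Hence $\beta_*\ge\frac12$, however small $\mu$ is.

Now let $\Sigma\succeq0$ satisfy (8). Then $\Sigma\preceq\nabla^2\phi(y)$ on $Y$, where $\phi=\phi_1+\phi_2$. At the points $z^\pm=(1,\pm\frac12,1,\pm\frac12)$ we have $\nabla^2\phi(z^\pm)z^\pm=\mu z^\pm$, so $(z^\pm)^T\Sigma z^\pm\le\frac52\mu$. For $d=z^+-z^-$, this gives $d^T\Sigma d\le10\mu$, while $q(d)=2$. Thus (8) forces $\beta<5\mu$, whereas Theorem 3.4 covers all $\beta<\frac12$.

## 4. Sharpness analysis

We first show that $\beta_*$ is an obstruction for every problem. A two-cycle solves a nonlinear eigenvalue problem, and we find one by minimization, in the classical manner of [9].

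**Lemma 4.1.** *Let $\beta>\beta_*$. There exist $\beta'\in[\beta_*,\beta]$, a point $z\in\operatorname{ri}Y$, a vector $d\ne0$ with $z\pm d\in Y$, vectors $u^\pm\in T(z\pm d)$, and a skew-symmetric $S=\operatorname{diag}(S_1,\dots,S_m)$ such that*

$$u^+-u^-+2Sd=2\beta'Qd.\tag{22}$$

*If $Y$ is bounded, one can take $\beta'=\beta$. If $g$ is a gradient, one can in addition take $S=0$, whether or not $Y$ is bounded.*

*Proof.* By (9) and continuity, there are $y,y'\in\operatorname{ri}Y$ with $(y-y')^T(g(y)-g(y'))<\beta q(y-y')$. The function

$$\varphi(s)=\int_0^s(y-y')^Tg(y'+t(y-y'))\,dt-\frac\beta2q(y-y')s^2,\qquad0\le s\le1,$$

has $\varphi'(1)<\varphi'(0)$. It is continuous and not convex, so $\varphi(s+\delta)+\varphi(s-\delta)<2\varphi(s)$ for some $s\pm\delta\in[0,1]$. Put $z=y'+s(y-y')$ and $\hat d=\delta(y-y')$.

On the closed convex set $C=(Y-z)\cap(z-Y)$, define

$$\psi(d)=\sum_i\psi_i(d_i),\qquad\psi_i(d_i)=\int_0^1d_i^T\big[g_i(z_i+td_i)-g_i(z_i-td_i)\big]dt.$$

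The function $\psi$ is continuous, and $\psi(d)\ge\mu\|d\|^2$. The choice of $s$ and $\delta$ says that $\psi(\hat d)<\beta q(\hat d)$. In particular, $q(\hat d)>0$.

If $Y$ is bounded, let $\chi(x)=x$. Otherwise choose $\chi\in C^1(\mathbb R)$ bounded above, with $0<\chi'\le1$ and $\chi(x)=x$ for $x\le q(\hat d)$. In both cases $\psi-\beta\,\chi\circ q$ attains a negative minimum on $C$, at some point $d$. Hence $q(d)>0$ and $d\ne0$. Set

$$\beta'=\beta\chi'(q(d))\in(0,\beta],\qquad f=2\beta'Qd,$$

so that $f$ is the gradient of $\beta\,\chi\circ q$ at $d$.

If $g=\nabla\phi$, then $\psi(d)=\phi(z+d)+\phi(z-d)-2\phi(z)$. Optimality and $z\in\operatorname{ri}Y$ give

$$f-g(z+d)+g(z-d)\in N_C(d)=N_Y(z+d)-N_Y(z-d).$$

This is (22) with $S=0$. For general $g$, we establish (22) block by block.

*Case 1: $d_i=0$.* The $i$th block can be varied freely near zero in the subspace parallel to the affine hull of $Y_i$. Continuity of $g_i$ gives $\psi_i(x)=o(\|x\|)$ there. By minimality, $f_i$ is orthogonal to this subspace, so $f_i\in N_{Y_i}(z_i)$. Take $u_i^+=g_i(z_i)+f_i$, $u_i^-=g_i(z_i)$ and $S_i=0$.

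*Case 2: $d_i\ne0$.* The derivative of $t\mapsto\psi_i(td_i)$ at $t=1$ is $d_i^T[g_i(z_i+d_i)-g_i(z_i-d_i)]$. Decreasing $t$ from $1$ is feasible, so minimality gives

$$\eta_i:=d_i^T\big[f_i-g_i(z_i+d_i)+g_i(z_i-d_i)\big]\ge0.$$

If both points $z_i\pm d_i$ lie in $\operatorname{ri}Y_i$, then increasing $t$ is also feasible. Thus $\eta_i=0$, and we take $u_i^\pm=g_i(z_i\pm d_i)$.

Otherwise one of them, say $z_i+d_i$, lies on the relative boundary; the other case is symmetric. Since $z_i\in\operatorname{ri}Y_i$, a supporting hyperplane not containing $Y_i$ provides $\nu\in N_{Y_i}(z_i+d_i)$ with $\nu^Td_i>0$. We take

$$u_i^+=g_i(z_i+d_i)+\frac{\eta_i}{\nu^Td_i}\nu,\qquad u_i^-=g_i(z_i-d_i).$$

In either situation, $p_i=f_i-u_i^++u_i^-$ is orthogonal to $d_i$. The skew-symmetric matrix

$$S_i=\frac{p_id_i^T-d_ip_i^T}{2\|d_i\|^2}$$

satisfies $2S_id_i=p_i$. This proves (22).

Finally, (22) and (9) give $4\beta'q(d)=(2d)^T(u^+-u^-)\ge4\beta_*q(d)$, so $\beta'\ge\beta_*$. $\square$

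**Theorem 4.2.** *Let each $g_i$ be continuous and strongly monotone, and let $\beta>\beta_*$. There are a perturbation of (1)–(2) and a penalty $\beta'\in[\beta_*,\beta]$ for which (4)–(5) has an orbit of least period two. If $Y$ is bounded, one can take $\beta'=\beta$. If $g$ is a gradient, the perturbation in both statements can be taken to be a shift.*

*Proof.* Take the objects of Lemma 4.1. Replace $b$ by $Bz$, and replace $g(y)$ by $g(y)+Sy+c$, where $c=\beta'Qd-u^+-S(z+d)$. By (22),

$$\pm\beta'Qd\in T(z\pm d)+S(z\pm d)+c.$$

Define

$$y^k=z+(-1)^kd,\qquad\lambda^k=-\tfrac12\beta'(-1)^kBd.$$

Then $r^k=(-1)^kBd$, so S2 holds with penalty $\beta'$. Also,

$$B^T(\lambda^{k-1}-\beta'r^{k-1})-\beta'D(y^k-y^{k-1})=(-1)^k\beta'Qd,$$

so S1 holds for the perturbed problem. $\square$

We next show that Theorem 3.4(a) does not extend to general mappings with five or more blocks. Fix $m\ge5$, and identify $\mathbb C$ with $\mathbb R^2$ through the inner product $\operatorname{Re}(\bar zz')$. Put

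$$\varepsilon=\frac\pi{499},\qquad\omega=-e^{\mathrm i\varepsilon},\qquad\sigma=1-\cos2\varepsilon,\qquad h=\frac{3m-4}2,$$

$$R=\frac14\sqrt{\frac h\sigma},\qquad\Gamma=\frac m{1-\omega}-(m-1)\bar\omega-1.$$

Then $\omega$ is a primitive $499$th root of unity, $\varepsilon^2<4\cdot10^{-5}$, and $\sigma\le2\varepsilon^2$.

Let $a_1,\dots,a_m\in\mathbb R^{m-1}$ be the vertices of a regular simplex, so that $\|a_i\|=1$, $a_i^Ta_j=-1/(m-1)$ for $i\ne j$, and $\sum_ia_i=0$. Define

$$Y_i=\{(s,t)\in\mathbb C^2\mid|s|\le R,\ |t|\le1\},\qquad B_i(s,t)=(sa_i,t)\in\mathbb C^{m-1}\times\mathbb C,\qquad b=0,\tag{23}$$

$$g_i(s,t)=\Big((\bar\omega^2-1)s+2\sigma(s-Rt^2),\ \ \Gamma t+\frac h{1000}\big(t-(s/R)^{250}\big)\Big).\tag{24}$$

Here $B_i^TB_i=I$, and the origin solves (1)–(2).

In the orbit constructed below, the $s$-components rotate slowly inside the kernel of $B$. Through the term $s^{250}$ they force an almost alternating motion of the $t$-components, which in turn sustains the rotation through $t^2$.

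**Lemma 4.3.** *The mappings (24) are strongly monotone on $Y_i$, and the problem (23)–(24) has $\beta_*\ge1.0003$.*

*Proof.* Let $y_i=(s_i,t_i)$ and $y_i'=(s_i',t_i')$ lie in $Y_i$. Put $\alpha_i=|s_i-s_i'|$ and $\gamma_i=|t_i-t_i'|$.

The Gram matrix of the $a_i$ has largest eigenvalue $m/(m-1)$. This is at most $\frac54$ because $m\ge5$. Therefore

$$q(y-y')\le\sum_i\Big[\Big(\frac32\cdot\frac54-2\Big)\alpha_i^2+\Big(\frac32m-2\Big)\gamma_i^2\Big]=\sum_i\Big(h\gamma_i^2-\frac18\alpha_i^2\Big).\tag{25}$$

We have $\operatorname{Re}(\bar\omega^2-1)=-\sigma$. Since $\operatorname{Re}\frac1{1-\omega}=\frac12$ and $m-1\le h$,

$$\operatorname{Re}\Gamma=h-(m-1)(1-\cos\varepsilon)\ge h(1-2\cdot10^{-5}).$$

On the closed unit disc, $|z^j-z'^j|\le j|z-z'|$. Consequently,

$$
\begin{aligned}
(y_i-y_i')^T(g_i(y_i)-g_i(y_i'))
&\ge\sigma\alpha_i^2-\Big(4\sigma R+\frac h{4R}\Big)\alpha_i\gamma_i+\Big(\operatorname{Re}\Gamma+\frac h{1000}\Big)\gamma_i^2\\
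&\ge\sigma\alpha_i^2-2\sqrt{h\sigma}\,\alpha_i\gamma_i+1.00098\,h\gamma_i^2.
\end{aligned}\tag{26}
$$

The last quadratic form is positive definite, which proves strong monotonicity.

Furthermore, $2\sqrt{h\sigma}\,\alpha_i\gamma_i\le\frac18\alpha_i^2+8\sigma h\gamma_i^2$ and $8\sigma<0.00064$. The right side of (26) is thus at least

$$1.00034\,h\gamma_i^2-\frac18\alpha_i^2\ge1.0003\Big(h\gamma_i^2-\frac18\alpha_i^2\Big).$$

Summing over $i$ and using (25) gives $\beta_*\ge1.0003$. $\square$

**Theorem 4.4.** *For every $m\ge5$, there is a solvable problem (1)–(2), with strongly monotone polynomial mappings on compact convex sets $Y_i\subset\mathbb R^4$, for which $\beta_*>1$ and the method with $\beta=1$ has an orbit of least period $499$.*

*Proof.* Take (23)–(24). By Lemma 4.3, it remains to exhibit the orbit. Set

$$y_i^k=(s^k,t^k)=(R\omega^{2k},\omega^k)\quad(i=1,\dots,m),\qquad\lambda^k=\Big(0,\frac{m\omega^{k+1}}{1-\omega}\Big).$$

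Since $\sum_ia_i=0$, we have $r^k=(0,m\omega^k)$. Hence $\lambda^k=\lambda^{k-1}-r^k$, and S2 holds.

The $i$th block of the vector in (12) is

$$u_i^k=\Big(-(s^k-s^{k-1}),\ \frac{m\omega^k}{1-\omega}-m\omega^{k-1}-(t^k-t^{k-1})\Big)=\big((\bar\omega^2-1)s^k,\ \Gamma t^k\big).$$

On the other hand, $s^k=R(t^k)^2$ and $(s^k/R)^{250}=\omega^{500k}=t^k$. So (24) gives $g_i(y_i^k)=u_i^k$, and S1 holds. The least period is the order of $\omega$, namely $499$. $\square$

**Remark 2.** The failure is nonlinear. By Lemma 4.3, the symmetric part of $\nabla g(\bar y)$ is positive definite and dominates $1.0003\,Q$ at every $\bar y\in Y$. By Theorem 3.4(a), the method with $\beta=1$ converges globally if $g$ is replaced by any one of its linearizations.

The three theorems combine as follows.

**Corollary 4.5.** *For a problem with continuous, strongly monotone $g_i$, let $\bar\beta$ be the supremum of all $\beta_0$ such that (4)–(5) converges for every $\beta\in(0,\beta_0)$, every perturbation and every starting point. Then*

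$$\tau_m\beta_*\le\bar\beta\le\beta_*.$$

*If $g$ is of gradient type, then $\bar\beta=\beta_*$. For (3), this remains true when only shifts are allowed. The equality $\bar\beta=\beta_*$ holds for all problems with $m$ blocks if and only if $m\le4$.*

*Proof.* Perturbations are solvable and preserve strong monotonicity, gradient type and $\beta_*$. The lower bounds therefore follow from Theorem 3.4, and the upper bounds from Theorem 4.2. For $m\ge5$, the problem in Theorem 4.4 has $b=0\in B(\operatorname{ri}Y)$, so it satisfies $\bar\beta\le1<\beta_*$. $\square$

## 5. Conclusion

For a strongly convex separable program, $\beta_*$ is the exact endpoint of the initial interval of penalties on which full Jacobian decomposition converges for all shifts of the data. With skew-affine perturbations allowed, the same holds for all strongly monotone variational inequalities with $m$ blocks precisely when $m\le4$. No hypothesis that involves only the $Y_i$, the $B_i$ and the monotonicity products of the $g_i$, as those of [15] do, can guarantee a longer interval. A problem with one fixed choice of $b$ and of the affine terms may still converge beyond $\beta_*$.

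Two questions remain open. We have not characterized convergence at $\beta=\beta_*$. For $m\ge5$, we have shown only that the worst ratio $\bar\beta/\beta_*$ lies between $\tau_m$ and $1/1.0003$, and the constants in the example were not optimized.
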